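\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\Pe}{P_{\rm err}}

\begin{document}

\title{The Number of Problem Zones of the LT Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maatouk and Shokrollahi used the first two moments of the ripple size to locate the ``problem zones'' of the LT decoder, the stretches of the decoding process where it tends to fail. We ask how many such zones a degree distribution can create. For codes of length $k$, we place two steps with at least inverse polynomial failure probability in different zones if some step between them has failure probability at most $\exp(-\ln^{12}k)$. We prove that, at any fixed positive overhead, the largest possible number of zones is $(1+o(1))\ln^2k/(4\pi^2)$. Within a fixed initial fraction of the process, it is asymptotic to an explicit multiple of $\ln k$, given by a ratio of elliptic integrals. Our construction also prescribes the probability of failing in each zone. As a result, every probability law on $[0,1]$ is the limit law of the decoded fraction for some sequence of LT-codes.
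\end{abstract}

\section{Introduction}
Background on LT-codes and belief propagation decoding can be found in \cite{luby}, \cite{raptor}. An LT-code has $k$ input symbols and a degree distribution $\Omega(x)=\sum_{d=1}^k\Omega_dx^d$, which may depend on $k$. An output symbol of degree $d$ has $d$ distinct, uniformly chosen neighbors. The decoder receives $n=\lceil(1+\epsilon)k\rceil$ independent output symbols, where $\epsilon>0$ is fixed, and runs until the ripple is empty. We call \emph{step $u$} the moment at which $u$ input symbols are undecoded, and write $\Pe(u)$ for the probability that the decoder stops there.

Karp et al.\ \cite{finite} computed the expected ripple size. Maatouk and Shokrollahi \cite{ms} analyzed its standard deviation, which they found to be $O(\sqrt k)$, and predicted failures where the expectation comes within a few standard deviations of zero. Their example of length $800$ has two such \emph{problem zones}, one near each end of the process, and simulation confirms both. This raises a question: how many problem zones can an LT-code have?

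For a fixed distribution in the Poisson model, Darling and Norris \cite{dn} showed that the limiting decoded fraction is either $1$ or a zero of the expected ripple curve; see also \cite{maneva}. Rolle's theorem bounds the number of these zeros by the maximum degree. When $\Omega$ varies with $k$, that bound can be as large as $k$, and it says nothing about $\Pe$ at a given length. S{\o}rensen et al.\ \cite{spo} fit degree distributions numerically to a desired ripple curve. We know of no earlier bound on the number of zones that is uniform in $\Omega$.

To state the answer, fix $A>1$ and $0\le\alpha<1$, and choose a depth
\[
T=k^{\alpha+o(1)},\qquad T\ge\ln^{12}k .
\]
Step $u\ge1$ is \emph{risky} if $\Pe(u)\ge k^{-A}$, and \emph{safe} if $\Pe(u)\le e^{-T}$. A problem zone is a maximal interval of non-safe steps that contains a risky step. Let $Z$ be the number of zones. For fixed $0<r<1$, let $Z_r$ be the number of zones with a risky step $u\ge(1-r)k$. This is the range considered in \cite{ms}, and the one relevant to Raptor codes.

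We obtain two results. First, we prove that
\begin{equation}\label{main}
\max_\Omega Z=\Big(\frac{(1-\alpha)^2}{4\pi^2}+o(1)\Big)\ln^2k,
\qquad
\max_\Omega Z_r=\Big(\frac{1-\alpha}{4\mu(r)}+o(1)\Big)\ln k ,
\end{equation}
where
\[
\mu(r)=\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)},\qquad
K(r)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-r^2\sin^2\varphi}} .
\]
The constants do not depend on the overhead. With $\alpha=0$, the same formulas count the dips of the expected ripple curve from $c_2\sqrt u$ down to $c_1\sqrt u$, for any fixed $0<c_1<c_2$. These dips are the zones that a second moment criterion predicts.

Second, we show that in codes approaching these maxima, the probabilities of failing in the individual zones can be prescribed exactly, provided that they and the remaining mass are at least $k^{-A}$. In contrast with the case of a fixed distribution, any law on $[0,1]$ can therefore be the limit law of the decoded fraction.

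The constant has a heuristic explanation. An oscillation of angular frequency $\nu$ in the logarithm of the degree reaches the ripple with relative amplitude about $|\Gamma(i\nu)|\approx e^{-\pi\nu/2}$. It rises above the relative noise $u^{-1/2}$ only if $\nu<(\ln u)/\pi$. This allows $(\ln u)/(2\pi^2)$ periods per unit of $\ln u$, and $\ln^2k/(4\pi^2)$ in total.

Several tools are borrowed. The Poisson analysis of the decoder comes from \cite{dn}, \cite{maneva}, and its description by exponential thresholds follows Sellke \cite{sellke}. Comparing a bounded analytic function with a Blaschke product is a standard device in the theory of $n$-widths \cite{fm}, and complex zero counting has been used to bound the support of capacity-achieving inputs \cite{dytso}. Our placement of zeros is in the tradition of Newman \cite{newman}. For Brownian motion with an unrestricted boundary, the hitting law can be prescribed by a theorem of Anulova \cite{anulova}; here the boundary must come from a degree distribution.

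All our results are asymptotic in $k$. The upper bound on zones needs $T\ge\ln^{12}k$, so it does not count peaks of $\Pe$ separated by shallower valleys.

\section{Preliminaries -- the ripple, a random walk, and Blaschke products}
Write $\ell=\ln k$ and $t_u=1-u/k$, and take $k$ large. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters, but all estimates are uniform in $\Omega$. For real $u\in(0,k]$ put
\begin{equation}\label{defs}
\lambda(t)=\frac nk\,\Omega'(t),\qquad
R(u)=u\Big(\lambda(t_u)+\ln\frac uk\Big),\qquad
\Phi(u)=\frac uk\lambda'(t_u)-1=-u\frac{d}{du}\frac{R(u)}u .
\end{equation}
The curve $R$ is the main term of the expected ripple size in \cite{finite}. Fix $0<c_1<c_2$. A \emph{dip} is an interval $[u'',u']\subseteq[1,k]$ with $R(u')\ge c_2\sqrt{u'}$ and $R(u'')\le c_1\sqrt{u''}$. Let $Z^{\rm dip}$ be the largest number of disjoint dips, and $Z_r^{\rm dip}$ the largest number within $[(1-r)k,k]$.

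Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean $1$. Consider $X=\sum\omega_w(\xi_w-1)$ with $0\le\omega_w\le\omega$ and $\sigma^2=\sum\omega_w^2$. We use three standard estimates:
\begin{align}
\Pr[|X|\ge x]&\le2\exp\big(-c\min(x^2/\sigma^2,\,x/\omega)\big)&&(x>0),\label{bern}\\
\Pr[X\le-x\sigma]&\ge e^{-Cx^2}&&(1\le x\le\sigma/(8\omega)),\label{low}\\
\Pr[\xi_1+\dots+\xi_j\ge j+x\sqrt j]&\ge e^{-Cx^2}&&(x\ge1).\label{up}
\end{align}
The first is Bernstein's inequality. For the second, give $\xi_w$ the rate $1+8x\omega_w/\sigma$. By Chebyshev's inequality, $X$ then lies in $[-10x\sigma,-2x\sigma]$ with probability at least $3/4$, and there the old density is at least $e^{-80x^2}$ times the new one. The third follows from the gamma density and Stirling's formula. We also use Harris's inequality (events monotone in the same direction in independent variables are positively correlated) and Pr\'ekopa's theorem (marginals of log-concave functions are log-concave).

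For $1\le u\le k$ define
\[
\Lambda_u=n\sum_d\Omega_d\binom{k-u}{d-1}\Big/\binom kd,\qquad
\rho_u=u(\Lambda_u-\Lambda_{u+1})\ge0,
\]
with $\Lambda_{k+1}=0$. Note that $\sum_u\Lambda_u=n$. Put
\[
S_u=\sum_{w=u}^k\frac{\xi_w}w,\qquad
Y_u=\Lambda_u-S_u=\sum_{w=u}^k\frac{\rho_w-\xi_w}{w},\qquad
Q(u)=\Pr[Y_u<0,\ Y_w\ge0\text{ for all }w>u].
\]
By R\'enyi's representation, $S_1\ge\dots\ge S_k$ are distributed as the order statistics of $k$ independent exponentials. We write $Y_u=z_u-X_u$, where $z_u=\mathbb EY_u$ and $X_u=\sum_{w\ge u}(\xi_w-1)/w$. The variance $\sigma_u^2$ of $X_u$ is within constant factors of $(k-u+1)/(ku)$. By convention, $\Pe(0)$ is the probability of success and $Q(0)=\Pr[Y_w\ge0\text{ for all }w]$.

\begin{claim}\label{walk}
For $0\le u\le k$ we have $\Pe(u)\le CQ(u)$. If $u\ge1$ and $Q(u)\ge e^{-H}$ with $1\le H=o(k)$, then $\Pe(u)\ge e^{-CH}$.
\end{claim}
\begin{IEEEproof}
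First let the number of output symbols be Poisson with mean $\tau n$, so that the multiplicities of different neighbor sets are independent. Call an undecoded input symbol covered if it is the only undecoded neighbor of some output symbol. At step $u$, an uncovered symbol can become covered only through neighbor sets that have not yet been inspected. These families of sets are disjoint for different symbols, and each has total mean $\tau(\Lambda_u-\Lambda_{u+1})$.

The number of uncovered symbols therefore evolves like the number of $k$ independent rate-$\tau$ exponentials that exceed $\Lambda_u$. The decoder stops at the first step $u$ at which this number is at least $u$, that is, at which $S_u/\tau>\Lambda_u$.

Let $j=k-u$, and let $\mathcal A$ be the set of nonnegative vectors $(\xi_w)_{w>u}$ with $S_w\le\Lambda_w$ for all $w>u$. On $\mathcal A$,
\[
\Sigma:=\sum_{w>u}\xi_w+u(\Lambda_u-S_{u+1})=\sum_{w>u}S_w+u\Lambda_u\le n,
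\]
where the terms with a factor $u$ are omitted if $u=0$. The Poisson decoder stops at $u$ with probability $\int_{\mathcal A}\tau^je^{-\tau\Sigma}d\xi$, which equals $Q(u)$ for $\tau=1$. Multiplying by $e^{\tau n}$ and comparing coefficients of $\tau^n$ gives
\[
\Pe(u)=\frac{n!}{n^n}\int_{\mathcal A}\frac{(n-\Sigma)^{n-j}}{(n-j)!}\,d\xi
=\frac{\chi(n-j)}{\chi(n)}\int_{\mathcal A}e^{-\Sigma}\big((1+y)e^{-y}\big)^{n-j}d\xi ,
\]
where $\chi(i)=e^{-i}i^i/i!$ and $y=(j-\Sigma)/(n-j)\ge-1$. Since $n-j\ge\epsilon k$, the prefactor lies between two positive constants. The first assertion follows from $(1+y)e^{-y}\le1$.

On the event defining $Q(u)$, the number $\Sigma$ lies between $\sum_{w>u}\xi_w$ and $\sum_{w\ge u}\xi_w$. By (\ref{bern}), at least half of the probability of this event has $|\Sigma-j|\le C\sqrt{kH}$. There $|y|\le1/2$, so $((1+y)e^{-y})^{n-j}\ge e^{-(n-j)y^2}\ge e^{-CH}$.
\end{IEEEproof}

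\begin{claim}\label{kernel}
For integers $u\ge\ell^3$,
\[
\Lambda_u=\lambda(t_u)\big(1+O(\ell^2/u)\big)+O(1/k),\qquad
\rho_u-1=\Phi(u)\big(1+O(\ell^2/u)\big)+O(\ell^2/u),
\]
where the first formula holds for $u\le k$ and the second for $u<k$.
\end{claim}
\begin{IEEEproof}
With $q_i=\max(0,1-\frac{u-1}{k-i})$ we have
\[
\Lambda_u=\frac nk\sum_dd\,\Omega_d\prod_{i=1}^{d-1}q_i,\qquad
\rho_u=\frac{nu}{k(k-1)}\sum_dd(d-1)\Omega_d\prod_{i=2}^{d-1}q_i .
\]
We replace each $q_i$ by $t_u$. For $d>10k\ell/u$, the products are at most $k^{-9}$ both before and after the replacement. For smaller $d$ we have $|q_i-t_u|\le|ui-k|/(k(k-i))=O(\min(i,\ell)/k)$. If $t_u\ge1/2$, each product changes by a factor $1+O(\ell^2/u)$. If $t_u<1/2$, all factors are at most $2/3$, so each product changes by $O(d^2(2/3)^d/k)$, for a total of $O(1/k)$.
\end{IEEEproof}

Finally, for $a\in(-1,1)$ let $b_a(t)=(t-a)/(1-at)$. A product of $m$ such factors is a \emph{Blaschke product} of degree $m$; it has modulus $1$ on the unit circle. In the coordinate $s(t)=\ln\frac{1+t}{1-t}$ on $(-1,1)$,
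\[
b_a(t)=\tanh\frac{s(t)-s(a)}2 .
\]
We call differences in this coordinate $s$-distances. Translations in $s$ are automorphisms of the disc.

\begin{theorem}[Zolotarev; see \cite{akh}, \cite{ng}]\label{zol}
For $0<r<1$ and $m\ge1$ there are points $0=g_0<a_1<g_1<\dots<a_m<g_m=r$ such that $B=\prod_jb_{a_j}$ attains its maximum modulus on $[0,r]$ at every $g_i$, and
\[
e^{-m\mu(r)}\le\max_{[0,r]}|B|\le2e^{-m\mu(r)}.
\]
Up to a translation in $s$, these points are $\sqrt\varkappa\,\mathrm{sn}(iK(\varkappa)/m,\varkappa)$ for integers $-m\le i\le m$, where $r=2\sqrt\varkappa/(1+\varkappa)$.
\end{theorem}

The exact maximum is $\sqrt{\varkappa_m}$, where $\mu(\varkappa_m)=2m\mu(r)$; the stated bounds follow from $\ln(1/x)<\mu(x)<\ln(4/x)$. For fixed $r$, consecutive points are at $s$-distance between $c/m^2$ and $C/m$. An interval of $s$-length $h$ is a translate of $[0,\tanh(h/2)]$, so we set $\bar\mu(h)=\mu(\tanh(h/2))$. The identity $\mu(r)\mu(\sqrt{1-r^2})=\pi^2/4$ gives
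\begin{equation}\label{mulim}
h\,\bar\mu(h)\to\pi^2/2\qquad(h\to\infty).
\end{equation}

\section{An Upper Bound on the Number of Problem Zones}
We show that almost every valley of $\Pe$ forces $\Phi$ to rise noticeably above zero and then come back. We then count how often $\Phi$ can do this.

Choose one risky step in each zone; when bounding $Z_r$, use only steps $u\ge(1-r)k$. Two consecutive chosen steps $p<q$ form a \emph{gap}, which contains a safe step $u$. By Claim \ref{walk},
\begin{equation}\label{gap}
p<u<q,\qquad Q(p),Q(q)\ge ck^{-A},\qquad Q(u)\le e^{-cT}.
\end{equation}
Put $M=T/\ell^2$. Call a gap \emph{regular} if
\[
M\le p,\qquad q\le k-M,\qquad q\le2p,\qquad k-p\le\ell\,(k-q).
\]

\begin{claim}\label{irregular}
There are $O(\ell)$ irregular gaps, and $o(\ell)$ of them have $p\ge(1-r)k$.
\end{claim}
\begin{IEEEproof}
If $\xi_u>u\Lambda_u$ then $Y_u<0$. Hence $Q(u)\ge Q(p)e^{-u\Lambda_u}\ge Q(p)e^{-u\Lambda_p}$. Moreover, $\Pr[S_p>\Lambda_p]\ge ck^{-A}$. Since $S_p\le S_1$ and $S_p\le\frac{k-p+1}p\max_w\xi_w$, it follows that
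\[
\Lambda_p\le C\ell\min\big(1,(k-p+1)/p\big).
\]
If $u\le M$ or $p\ge k-M$, we get $Q(u)\ge e^{-C\ell M}$, contrary to (\ref{gap}). So every gap has $q>M$ and $p<k-M$, and each of the first two conditions fails for at most one gap. The third fails for $O(\ell)$ gaps, and for $O(1)$ gaps with $p\ge(1-r)k$. The fourth fails for $O(\ell/\ln\ell)$ gaps.
\end{IEEEproof}

Set $\kappa=\sqrt{T/\ell^5}$, so that $\kappa\ge\ell^{7/2}$ and $\kappa^2\ell^2=o(M)$.

\begin{claim}\label{high}
In a regular gap there is an integer $w\in[u,q)$ with $\rho_w-1>\kappa/\sqrt{w-u+1}$.
\end{claim}
\begin{IEEEproof}
Suppose not. We build paths that first become negative at $u$, treating separately the steps after $q$ and the steps up to $q$. Regularity gives
\begin{equation}\label{sig}
\sigma_u^2\le C\ell\sigma_q^2,\qquad u^2\sigma_u^2\ge cM,\qquad q^2\sigma_q^2\ge cM .
\end{equation}

\emph{The steps after $q$.} Let $W_j=\sum_{w=u}^{u+j-1}(\xi_w-1)$ for $1\le j\le q-u$. By (\ref{up}), each event $W_{2^i}\ge6\kappa2^{i/2}$ has probability at least $e^{-C\kappa^2}$. By (\ref{bern}), with probability at least $1/2$ we have $W_{j'}-W_j\ge-\kappa\sqrt{j'-j}$ for all $j<j'$. These $O(\ell)$ events are increasing, so their intersection $F_0$ has probability at least $e^{-C\kappa^2\ell}$.

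On $F_0$ we have $W_j\ge3\kappa\sqrt j$ for all $j$. Our supposition gives $\sum_{w=u}^{u+j-1}(\rho_w-1)\le2\kappa\sqrt j$, so every partial sum $\sum_{w=u}^{u+j-1}(\xi_w-\rho_w)$ is at least $1$. Summation by parts against the decreasing weights $1/w$ yields
\begin{equation}\label{ladder}
Y_i-Y_u\ge1/k\qquad(u<i\le q).
\end{equation}
Let $D=Y_q-Y_u=z_q-z_u+X_u-X_q$, a function of $\xi_u,\dots,\xi_{q-1}$. Since $\Pr[Y_u\ge0]\ge Q(p)$, inequality (\ref{bern}) gives $z_u\ge-C\ell\sigma_u$. By (\ref{bern}) and (\ref{sig}), the event $X_u-X_q>C\kappa\sqrt\ell\,\sigma_u$ has probability at most $\Pr[F_0]/2$ if $C$ is large. Thus there are a constant $C_0$ and an event $F\subseteq F_0$, determined by $\xi_u,\dots,\xi_{q-1}$, such that $\Pr[F]\ge e^{-C\kappa^2\ell}$ and, on $F$,
\[
1/k\le D\le D_0:=z_q+C_0\kappa\ell\sigma_q .
\]

\emph{The steps up to $q$.} Let $E$ be the event that $Y_w\ge0$ for all $w>q$. The restriction of the law of $Y_q$ to $E$ has density
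\[
f(y)=\mathbb E\Big[q\,e^{-q(Y_{q+1}-y)-\rho_q};\ E,\ y\le Y_{q+1}+\rho_q/q\Big].
\]
It is log-concave by Pr\'ekopa's theorem, and $f(0)=qQ(q)\ge ck^{-A}$. The events $E$ and $Y_q\ge D_0$ are decreasing. By Harris's inequality, (\ref{low}) and (\ref{sig}),
\[
\int_{D_0}^\infty f\ \ge\ Q(q)\Pr[X_q\le-C_0\kappa\ell\sigma_q]\ \ge\ e^{-C\kappa^2\ell^2}.
\]
As $f$ vanishes beyond $\Lambda_q\le n$, it is at least $e^{-C\kappa^2\ell^2}$ at some point $y\ge D_0$. By log-concavity, $f\ge e^{-C\kappa^2\ell^2}$ on all of $[0,D_0]$.

If $E$ and $F$ occur and $Y_q\in[D-1/k,D)$, then by (\ref{ladder}) the walk first becomes negative at $u$. The two parts are independent, so
\[
Q(u)\ge\Pr[F]\,k^{-1}\min_{[0,D_0]}f\ge e^{-C\kappa^2\ell^2}=e^{-o(T)}.
\]
This contradicts (\ref{gap}).
\end{IEEEproof}

\begin{claim}\label{pair}
In a regular gap there are real numbers $p\le y<w<q$ with $\Phi(w)\ge\ell^{-3}\sqrt{T/w}$ and $\Phi(y)\le0$.
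\end{claim}
\begin{IEEEproof}
Take $w$ from Claim \ref{high} and put $L=w-p$, so that $w-u+1\le L\le p$. Since $p\ge\ell^{10}$, Claim \ref{kernel} gives $\rho_i-1=(1+o(1))\Phi(i)+o(L^{-1/2})$ for $p\le i\le w$. In particular $\Phi(w)\ge\kappa/(2\sqrt L)$, which proves the first inequality.

Suppose that $\Phi>0$ on $[p,w]$. Stopping at $p$ requires $Y_p<Y_{w+1}$. By (\ref{gap}) and (\ref{bern}), this forces $\sum_{i=p}^w(\rho_i-1)/i\le C\ell\sqrt L/p$, and hence
\begin{equation}\label{sumphi}
\sum_{i=p}^w\Phi(i)\le C\ell\sqrt L .
\end{equation}

On the other hand, $\Phi$ is a polynomial with $|\Phi(v)|\le Ck^2$ for complex $v$ with $|v-k|\le k$. This disc contains the disc of radius $3L/2$ about the midpoint of $[p,w]$. The Taylor polynomial $\Pi$ of degree $N=\lceil4\ell\rceil$ at that midpoint is therefore within $k^{-2}$ of $\Phi$ on $[p,w]$. Markov's inequality for polynomials gives $|\Pi'|\le(2N^2/L)\max|\Pi|$ on this interval. Thus $\Phi\ge\Phi(w)/3$ on a subinterval of length $L/(4N^2)$.

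If $L\ge8N^2$, sum over the integers in that subinterval; otherwise keep only the term $i=w$. In both cases,
\[
\sum_{i=p}^w\Phi(i)\ge c\,\Phi(w)L/\ell^2\ge c\kappa\sqrt L/\ell^2 .
\]
This contradicts (\ref{sumphi}), because $\kappa\ge\ell^{7/2}$.
\end{IEEEproof}

It remains to count such pairs $(w,y)$.

\begin{claim}\label{rouche}
Let $G$ be analytic on the closed unit disc, real on the real axis, and bounded in modulus by $1$. Suppose that at $2m$ successive points of an interval of $s$-length at most $h$, its values are alternately at least $\delta>0$ and at most $0$. Then
\[
m\le1+\frac{\ln(8/\delta)}{2\bar\mu(h)} .
\]
\end{claim}
\begin{IEEEproof}
Otherwise Theorem \ref{zol} gives a Blaschke product $B$ of degree $2m-2$ with $2|B|<\delta/2$ on the interval. Then $G-\delta/2-2B$ alternates in sign at the $2m$ points, so it has at least $2m-1$ zeros. On the unit circle $|G-\delta/2|<2=|2B|$, so by Rouch\'e's theorem it has only $2m-2$.
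\end{IEEEproof}

\begin{claim}\label{count}
Let $k\ge w_1>y_1>\dots>w_m>y_m\ge T\ell^{-12}$ satisfy $\Phi(w_j)\ge\ell^{-7}\sqrt{T/w_j}$ and $\Phi(y_j)\le0$. Then
\[
m\le\Big(\frac{(1-\alpha)^2}{4\pi^2}+o(1)\Big)\ell^2,
\qquad\text{and}\qquad
m\le\Big(\frac{1-\alpha}{4\mu(r)}+o(1)\Big)\ell\quad\text{if }y_m\ge(1-r)k .
\]
\end{claim}
\begin{IEEEproof}
Let $G(t)=\lambda'(t)-1/(1-t)$, so that $G(t_u)=(k/u)\Phi(u)$.

For the second bound, fix $\varrho\in(r,1)$. Then $|G|\le C$ on $|t|\le\varrho$. Apply Claim \ref{rouche} to $G(\varrho t)/C$ on $[0,r/\varrho]$, with $\delta=k^{-(1-\alpha)/2+o(1)}$. Let $k\to\infty$ and then $\varrho\to1$.

For the first bound, note that $(1-t)G(t)$ is a polynomial bounded by $Ck^2$ on the unit disc. By Claim \ref{rouche}, at most $C\ell$ pairs meet any range $y\le u\le2y$.

Now fix a large $\Delta$ and cut $[T\ell^{-12},k]$ into blocks $[v,e^\Delta v]$. At most one pair straddles each boundary. In a block containing a pair, let $y$ be the smallest $y_j$, and put $\varrho=t_y$. The coefficients of $\lambda'$ are nonnegative and $\Phi(y)\le0$, so
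\[
|G(t)|\le\lambda'(\varrho)+k/y\le2k/y\qquad(|t|\le\varrho).
\]
Discard the pairs meeting $[y,2y]$. For the remaining points $u$ of the block, $1-t_u/\varrho=(u-y)/(k\varrho)$ varies by a factor of at most $e^\Delta$. Hence the points $t_u/\varrho$ lie in an interval of $s$-length at most $\Delta+1$. Apply Claim \ref{rouche} to $\frac y{2k}G(\varrho t)$, with $\delta=\frac12e^{-3\Delta/2}\ell^{-7}\sqrt{T/v}$. The block accounts for at most
\[
\frac{\ln(v/T)+O(\ln\ell+\Delta)}{4\bar\mu(\Delta+1)}+C\ell
\]
pairs, with $C$ independent of $\Delta$. There are $(1-\alpha+o(1))\ell/\Delta$ blocks, and the values $\ln(v/T)$ sum to $((1-\alpha)^2+o(1))\ell^2/(2\Delta)$. Therefore
\[
\frac m{\ell^2}\le\frac{(1-\alpha)^2}{8\Delta\bar\mu(\Delta+1)}+\frac C\Delta+o(1).
\]
Let $\Delta\to\infty$ and use (\ref{mulim}).
\end{IEEEproof}

\begin{theorem}\label{upper}
Uniformly in $\Omega$, the numbers $Z$ and $Z_r$ are at most the respective right-hand sides of (\ref{main}). The same holds for $Z^{\rm dip}$ and $Z^{\rm dip}_r$, with $\alpha=0$.
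\end{theorem}
\begin{IEEEproof}
For zones, combine Claims \ref{irregular}, \ref{pair} and \ref{count}.

For dips, discard those with $u'/u''>(c_2/c_1)^2$. There are $O(\ell)$ of these, and $O(1)$ within $[(1-r)k,k]$. A remaining dip has $R(u'')/u''\le R(u')/u'$, so by (\ref{defs}) it contains a point where $\Phi\le0$. If $(v,v')$ is the interval between two successive remaining dips, then
\[
\int_v^{v'}\Phi(w)\frac{dw}w=\frac{R(v)}v-\frac{R(v')}{v'}>\frac{c_2}{\sqrt v}-\frac{c_2}{\sqrt{v'}} .
\]
So this interval contains a point $w$ with $\Phi(w)\ge c_2/(2\sqrt w)$. Apply Claim \ref{count} with $T=\ell^{12}$.
\end{IEEEproof}

\section{Degree Distributions with Prescribed Problem Zones}
The limiting Soliton distribution corresponds to $\lambda(t)=-\ln(1-t)$. We add to this function a small multiple of the square of a Blaschke product. Each zero of the product then becomes a zone, whose failure probability we tune separately.

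Fix $0<\eta<(1-\alpha)/4$. A \emph{grid} is a sequence $0=g_0<a_1<g_1<\dots<a_m<g_m<1$ with $1\le m\le\ell^2$ and two properties. Consecutive points are at $s$-distance between $\ell^{-3}$ and $1$, and $B=\prod_jb_{a_j}$ satisfies
\begin{equation}\label{grid}
B(g_i)^2\ge k^\eta\sqrt{\frac T{k(1-g_i)}}\qquad(0\le i\le m).
\end{equation}
Its $j$th \emph{window} is the set of steps $u$ with $g_{j-1}\le t_u<g_j$.

\begin{claim}\label{grids}
For large $k$ there exist
\begin{itemize}
\item[(i)] a grid with $g_m=r$ and $m=\lfloor(1-\alpha-3\eta)\ell/(4\mu(r))\rfloor$;
\item[(ii)] a grid with $m=((1-\alpha-4\eta)^2+o(1))\ell^2/(4\pi^2)$, for which $g_m\to1$ and $\max_j(g_j-g_{j-1})\to0$.
\end{itemize}
\end{claim}
\begin{IEEEproof}
Part (i) follows from Theorem \ref{zol}, since $e^{-2m\mu(r)}\ge k^{-(1-\alpha)/2+3\eta/2}$.

For (ii), let $L_0=(1-\alpha-4\eta)\ell$ and $\mathcal N(s)=(L_0s-s^2/2)/(2\pi^2)$ on $[0,L_0]$. Put $m=\lfloor\mathcal N(L_0-\sqrt\ell)\rfloor$, and define the points by $\mathcal N(s(g_i))=i$ and $\mathcal N(s(a_j))=j-1/2$. Consecutive points are at $s$-distance between $\pi^2/\ell$ and $\pi^2/\sqrt\ell$. It remains to check (\ref{grid}).

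The function $\phi(x)=-\ln\tanh(x/2)=2\sum_{i\text{ odd}}e^{-ix}/i$ is decreasing on $(0,\infty)$ and has integral $\pi^2/4$. Let $s=s(g_i)$ and $W=3\ln\ell$. The zeros within $s$-distance $W$ of $g_i$ are at least $h=2\pi^2/(L_0-s+W)$ apart. Treat the nearest zero on each side and the distant zeros separately, and compare the remaining sum with an integral. This gives
\[
-\ln|B(g_i)|\le2\phi(\pi^2/\ell)+m\phi(W)+\frac2h\cdot\frac{\pi^2}4=\frac{L_0-s}4+O(\ln\ell).
\]
Since $e^s\ge1/(1-g_i)$, we obtain $B(g_i)^2\ge k^{-(1-\alpha)/2+2\eta-o(1)}(1-g_i)^{-1/2}$, as required.
\end{IEEEproof}

Fix a grid and let $u_*=k(1-g_m)$. Since $|B|\le1$, condition (\ref{grid}) gives $u_*\ge k^{2\eta}T$. Within the windows, successive steps are therefore at $s$-distance $O(k^{-2\eta})$. For $\theta\in[-1,1]^m$ define
\[
\zeta(t)=\ell^{-3}B(t)^2+\ell^{-12}\sum_{j=1}^m\theta_jB_j(t)^2,\qquad B_j=B/b_{a_j}.
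\]
On $[g_{j-1},g_j]$ we have $b_{a_i}^2\ge c\ell^{-6}$ for $i\ne j$, and on $[g_m,1)$ this holds for every $i$. As $m\le\ell^2$,
\begin{align}
\zeta&=B_j^2\Big[(1+O(1/\ell))\,\ell^{-3}b_{a_j}^2+\theta_j\ell^{-12}\Big]&&\text{on }[g_{j-1},g_j],\label{inwin}\\
\zeta&=(1+O(1/\ell))\,\ell^{-3}B^2&&\text{on }[g_m,1).\label{after}
\end{align}
On $[g_{j-1},g_j]$, the function $\ln|B_j|$ is concave in $s$ and $|B_j|\ge|B|$. Also $1-t$ varies there by a factor of at most $e^2$. Hence (\ref{grid}) gives
\begin{equation}\label{Bj}
B_j(t_u)^2\ge e^{-1}k^\eta\sqrt{T/u}\qquad\text{throughout window }j .
\end{equation}

We now turn $\zeta$ into a degree distribution. The derivative of a Blaschke product of degree $N$ has mean modulus $N$ on the unit circle, so the $i$th Taylor coefficient of the product has modulus at most $N/i$. Write
\[
-\ln(1-t)+\zeta(t)=\sum_{i\ge0}\gamma_it^i .
\]
Then $|i\gamma_i-1|\le2m\ell^{-3}+2m^2\ell^{-12}<1$ for $i\ge1$, and $\gamma_0=\zeta(g_0)>0$ by (\ref{inwin}). With $d_0=\lceil k^{1-\eta}\rceil$, set
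\[
\Omega_d=\frac kn\Big(\frac{\gamma_{d-1}}d+\beta\,\mathbf 1_{d=d_0}\Big)\qquad(1\le d\le k),
\]
where $\beta$ makes the total mass $1$. Since $\sum_{d\ge1}\gamma_{d-1}/d=1+\int_0^1\zeta\le1+2\ell^{-3}$, we have $\epsilon/2\le\beta\le C$. Thus $\Omega$ is a probability distribution, and it depends continuously on $\theta$. The mass at $d_0$ plays the role of the spike in the Robust Soliton distribution \cite{luby}.

For real $u\ge1$,
\begin{equation}\label{Rzeta}
R(u)/u=\zeta(t_u)+\beta d_0t_u^{d_0-1}+O(e^{-u}),
\end{equation}
and the middle term is $O(1/k)$ when $u\ge k^{2\eta}$. Claim \ref{kernel} and $\sum_{w=u}^k1/w=\ln(k/u)+O(1/u)$ now give
\begin{equation}\label{zzeta}
z_u=\zeta(t_u)+O(\ell^3/u)\quad(u\ge k^{2\eta}),\qquad
z_u\ge\zeta(t_u)-O(\ell^3/u)\quad(u\ge k^\eta).
\end{equation}
Call a quantity \emph{negligible} if it is eventually smaller than every fixed power of $1/k$, uniformly in $\theta$ and $j$.

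\begin{claim}\label{control}
The following hold for every $\theta\in[-1,1]^m$.
\begin{itemize}
\item[(a)] The last step of each window is safe.
\item[(b)] If $\theta_j=1$, the probability of stopping in window $j$ is negligible.
\item[(c)] If $\theta_j=-1$, the probability of getting past window $j$ is negligible.
\item[(d)] The probability of failing after window $m$ is negligible.
\end{itemize}
\end{claim}
\begin{IEEEproof}
Let $\delta_u=k^{\eta/2}\sqrt{T/u}$ and $u\ge u_*/\ell^3$, so that $\delta_u\le1$. By (\ref{bern}), $\Pr[|X_u|\ge\delta_u/2]\le2e^{-ck^\eta T}$. Combine this with (\ref{zzeta}) and Claim \ref{walk}. If $\zeta(t_u)\ge\delta_u$, then $\Pe(u)\le C\Pr[Y_u<0]\le Ce^{-ck^\eta T}$. If $\zeta(t_u)\le-\delta_u$, the probability of getting past step $u$ is at most $C\Pr[Y_u\ge0]\le Ce^{-ck^\eta T}$.

At the last step of window $j$, the bracket in (\ref{inwin}) is at least $c\ell^{-9}$. If $\theta_j=1$, it is at least $\ell^{-12}$ throughout the window. If $\theta_j=-1$, it is at most $-\ell^{-12}/2$ at the step nearest to $a_j$, where $b_{a_j}^2=O(k^{-4\eta})$. Together with (\ref{Bj}), this proves (a), (b) and (c).

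For (d) we consider three ranges. If $u_*/\ell^3\le u\le u_*$, then $\zeta(t_u)\ge\delta_u$ by (\ref{grid}) and (\ref{after}), because $B$ increases on $[g_m,1)$.

If $k^\eta\le u<u_*/\ell^3$, every factor of $B(t_u)$ is at least $1-2\ell^{-3}$, so $\zeta(t_u)\ge\ell^{-3}/2$. By (\ref{zzeta}) and (\ref{bern}), $\Pr[Y_u<0]\le2e^{-ck^\eta/\ell^6}$.

If $u<k^\eta$, Claim \ref{kernel} and the mass at $d_0$ give $\Lambda_u\ge\Lambda_{\lceil k^\eta\rceil}\ge cd_0$, so $\Pr[Y_u<0]\le ke^{-cd_0}$. Summing over $u$ and applying Claim \ref{walk} proves (d).
\end{IEEEproof}

\begin{theorem}\label{prescribe}
For large $k$, take any grid and any numbers $\pi_0,\pi_1,\dots,\pi_m\ge k^{-A}$ with sum $1$. There is a degree distribution for which the decoder stops in window $j$ with probability exactly $\pi_j$, for $1\le j\le m$, and succeeds with probability $\pi_0$ up to a negligible error. The last step of each window is safe.
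\end{theorem}
\begin{IEEEproof}
Let $V_j(\theta)$ be the probability of getting past window $j$, and let $v_j=1-\pi_1-\dots-\pi_j$. Put $V_0=v_0=1$. Consider the continuous map of $[-1,1]^m$ that sends each $\theta_j$ to the point of $[-1,1]$ nearest to $\theta_j-V_j(\theta)+v_j$. By Brouwer's theorem it has a fixed point.

At this point, suppose inductively that $V_{j-1}=v_{j-1}$. If $V_j>v_j$, then $\theta_j=-1$ and $V_j>\pi_0$, contrary to Claim \ref{control}(c). If $V_j<v_j$, then $\theta_j=1$ and $V_{j-1}-V_j>\pi_j$, contrary to (b). Hence $V_j=v_j$ for all $j$. Parts (d) and (a) give the remaining assertions.
\end{IEEEproof}

\begin{theorem}\label{exact}
Fix $\epsilon>0$, $A>1$, $0\le\alpha<1$ and $0<r<1$. Let $n=\lceil(1+\epsilon)k\rceil$, and let $T=k^{\alpha+o(1)}$ with $T\ge\ln^{12}k$. As $k\to\infty$,
\[
\max_\Omega Z\sim\frac{(1-\alpha)^2}{4\pi^2}\ln^2k,\qquad
\max_\Omega Z_r\sim\frac{(1-\alpha)K(r)}{2\pi K(\sqrt{1-r^2})}\ln k .
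\]
For any fixed $0<c_1<c_2$, the same formulas with $\alpha=0$ hold for $Z^{\rm dip}$ and $Z_r^{\rm dip}$.
\end{theorem}
\begin{IEEEproof}
Theorem \ref{upper} gives the upper bounds. For the lower bounds, apply Theorem \ref{prescribe} to the grids of Claim \ref{grids}, with $\pi_0=1/2$ and $\pi_j=1/(2m)$. Each window contains a step with $\Pe(u)\ge1/(2mk)\ge k^{-A}$ and ends with a safe step. This gives at least $m$ zones.

For dips, take $T=\ell^{12}$ and $\theta=0$. By (\ref{Rzeta}) and (\ref{grid}), $R(u)=O(1)$ when $t_u=a_j$, and $R(u)\ge k^{\eta/2}\sqrt u$ when $t_u=g_{j-1}$. This gives $m$ disjoint dips. In both cases, let $\eta\to0$.
\end{IEEEproof}

\begin{theorem}\label{laws}
Fix $\epsilon>0$ and a probability law $\mathcal L$ on $[0,1]$. There are degree distributions $\Omega^{(k)}$ for which the fraction of input symbols decoded from $\lceil(1+\epsilon)k\rceil$ output symbols converges in law to $\mathcal L$.
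\end{theorem}
\begin{IEEEproof}
Use grid (ii) of Claim \ref{grids}, with $T=\ell^{12}$. In Theorem \ref{prescribe}, take
\[
\pi_j=\Big(1-\frac1k\Big)\mathcal L\big([g_{j-1},g_j)\big)+\frac1{k(m+1)}\qquad(1\le j\le m),
\]
and define $\pi_0$ in the same way from $[g_m,1]$. The lengths of all these intervals tend to zero uniformly.
\end{IEEEproof}

\section{Conclusion}
A degree distribution of length $k$ has $k-1$ free parameters. At fixed positive overhead, it can nevertheless produce only $(1+o(1))\ln^2k/(4\pi^2)$ zones separated by steps of failure probability at most $\exp(-\ln^{12}k)$, and this number is attained. The limit comes from the nonnegativity of the coefficients of $\Omega$, which pushes fast oscillations of the expected ripple below its fluctuations. The bound on dips is also a necessary condition on any target curve in ripple-based design.

We have not tried to optimize the exponent $12$. It remains open whether the same constant holds when the valleys between zones are only polynomially deep.

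\end{document}
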